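\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathcal T}}

\begin{document}
\frenchspacing

\title[Asymptotically optimal control]
{Asymptotically optimal control \\ for an inhomogeneous string}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider stopping a closed string in minimum time by a bounded point load.
The string is symmetric about the loaded point, and its impedance is an arbitrary positive $C^2$ function on each half.
For every such string we construct a two-stage feedback, tuned to the initial energy, which reaches a fixed energy ball in asymptotically minimal time when a smooth initial state is scaled to infinity.
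The main result is a criterion for the ordinary dry friction to be asymptotically optimal.
This happens if and only if the frequencies are those of the homogeneous string and an explicit kernel made of the norming constants has $L^1$-norm at most one.
For strings with these frequencies we also determine exactly the minimum time of the complete stop.

\medskip\noindent
\textsc{Keywords} dry friction, reachable sets, minimum time, string

\medskip\noindent
\textsc{MSC 2010:} 93B03, 93B52, 93C20, 49K20.
\end{abstract}

\section{Introduction}

A string driven by a bounded force is a basic test for methods of time-optimal control in infinite dimension.
Since an optimal feedback is seldom available, one looks for laws that become optimal at large energy.
For finitely many oscillators such laws can be derived from the limit shape of the reachable sets~\cite{FO1}.
Ovseevich and Fedorov~\cite{OF,FO2} applied this idea to the homogeneous closed string, and proved that dry friction at the loaded point stops its motion in asymptotically minimal time.
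Lokutsievskiy and Ovseevich~\cite{LO} obtained an asymptotically optimal solution for the complete stop of the same string at a prescribed position.
They left open how far the approach extends.
These results on the string, like the study of set-valued boundary damping in~\cite{CMM}, depend on the d'Alembert formula.

In this paper the string is symmetric about the loaded point and has an arbitrary $C^2$ impedance on each half, so its free motion need not be periodic.
The main result, Theorem~\ref{main}, describes all strings of this class for which the estimate of~\cite{OF} is true.
They form an infinite-dimensional family, and for every other string dry friction loses a fixed fraction of the time on some smooth states.
Theorem~\ref{all} supplies a feedback which is asymptotically optimal for every string of the class.
There the target is a fixed energy ball, and the asymptotics is uniform over compact sets of smooth initial directions; uniformity over all states is not claimed.
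Finally, for strings with integer frequencies, including the homogeneous one, Theorem~\ref{exact} replaces the asymptotic time of the complete stop found in~\cite{LO} by the exact one.

\section{Problem statement}

The string is governed by the equation
\begin{equation}\label{string}
	a(x)\frac{\partial^2 f}{\partial t^2}=\frac{\partial}{\partial x}\left(a(x)\frac{\partial f}{\partial x}\right)+u\delta,\quad |u|\leq1,\quad x\in\T=\R/2\pi\Z.
\end{equation}
Throughout, the impedance $a$ is even and positive, $a\in C^2[0,\pi]$, and $a(0)=1$.
A string with variable density and stiffness takes this form when $x$ is the suitably scaled travel time.
The case $a=1$ is that of~\cite{OF}, and as there we consider even states $(f,f_t)$.
To \emph{stop the motion} means to make $f$ a constant at rest, and the \emph{complete stop} requires this constant to be zero.
The latter problem occurs only in Theorem~\ref{exact}.

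Let $0=\omega_0<\omega_1<\dots$ and $\varphi_n$ be defined by
\[
	-(a\varphi_n')'=\omega_n^2a\varphi_n,\quad \varphi_n'(0)=\varphi_n'(\pi)=0,\quad \varphi_n(0)=1.
\]
Extend $\varphi_n$ evenly, and put $\omega_{-n}=-\omega_n$, $\varphi_{-n}=\varphi_n$, and
\[
	m_0=\left(\int_\T a\,dx\right)^{-1},\qquad m_n=\left(2\int_\T a\varphi_n^2\,dx\right)^{-1},\quad n\neq0.
\]
The functions $\sqrt a\,\varphi_n$ solve a Sturm--Liouville problem with a continuous potential and Robin conditions. The classical asymptotic formulas \cite[Section 1.1]{FY} give
\begin{equation}\label{asym}
	\omega_n=n+O(1/|n|),\qquad m_n=\frac1{2\pi}+O(1/|n|).
\end{equation}
In the coordinates $z_n=\int_\T a(f_t+i\omega_nf)\varphi_n\,dx$, Eq.~\eqref{string} becomes
\begin{equation}\label{modes}
	\dot z_n=i\omega_nz_n+u,\quad n\in\Z.
\end{equation}
The phase space $S$ is the real Hilbert space of sequences with $z_{-n}=\bar z_n$ and
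\[
	\|z\|^2=\sum m_n|z_n|^2=\int_\T a(f_t^2+f_x^2)\,dx<\infty.
\]
Stopping the motion means reaching $z=0$.
\emph{Smooth} states, $(f,f_t)\in H^2\times H^1$, form the space $S_+$ with the norm $\|z\|_+^2=\sum(1+n^2)m_n|z_n|^2$.
A state is \emph{finite} if it has finitely many nonzero components.
We write $P_N$ for the projection onto the components $|n|\leq N$, and
\[
	e^{tA}z=(e^{i\omega_nt}z_n),\quad mz=(m_nz_n),\quad \langle\xi,z\rangle=\sum\bar\xi_nz_n,\quad Z(t)=e^{-tA}z(t).
\]
Let $T_r(z)$ be the minimum time of steering $z$ to the ball of radius $r$ in $S$.

The string is called \emph{harmonic} if $\omega_n=n$ for all $n$. By \eqref{asym}, the real even function
\begin{equation}\label{kernel}
	k(\theta)=\sum_{n\in\Z}\left(m_n-\frac1{2\pi}\right)e^{in\theta}
\end{equation}
belongs to $L^2(\T)$. We put $\kappa=\int_\T|k|\,d\theta$.
The homogeneous string is harmonic and has $\kappa=0$.

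Below, $\sign0=[-1,1]$ and $\sat s=\max(-1,\min(1,s))$.
Constants $C$ depend only on $a$, and constants $C_N$ only on $a$ and $N$. They may change from line to line.

\section{Reachable sets}

For $\xi\in S$ put $\zeta_\xi(t)=\sum\xi_ne^{i\omega_nt}$.
The frequencies are separated, $\gamma=\inf(\omega_{n+1}-\omega_n)>0$. Fix $\tau>\max(1,2\pi/\gamma)$.
Ingham's theorem~\cite{In} states that, for all complex sequences $\xi$ and all $t_0$,
\begin{equation}\label{ingham}
	C^{-1}\|\xi\|^2\leq\int_{t_0}^{t_0+\tau}|\zeta_\xi(t)|^2dt\leq C\|\xi\|^2.
\end{equation}
By duality, for intervals $I$ of length at most $\tau$,
\begin{equation}\label{dual}
	\left\|\left(\int_Ie^{-i\omega_nt}b(t)\,dt\right)_{n\in\Z}\right\|\leq C\|b\|_{L^2(I)}.
\end{equation}
Hence \eqref{modes} has continuous solutions in $S$, and
\begin{equation}\label{pair}
	\langle\xi,Z(T)\rangle=\langle\xi,z(0)\rangle+\int_0^Tu\zeta_\xi\,dt.
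\end{equation}
In particular, the set of states that can be stopped in time $T$ has the support function $\int_0^T|\zeta_\xi|\,dt$.

Let $\Gamma\subset\R$ be the discrete group generated by the $\omega_n$, and $G$ its compact connected dual, with the Haar probability measure.
The line $\R$ winds densely in $G$, and the exponentials $e^{i\lambda t}$, $\lambda\in\Gamma$, extend to the characters of $G$.
Write $\chi_n$ for the extension of $e^{i\omega_nt}$, and denote the sum $\sum\xi_n\chi_n\in L^2(G)$ again by $\zeta_\xi$. Then
\begin{equation}\label{mean}
	\lim_{T\to\infty}\frac1T\int_0^T|\zeta_\xi(t)|\,dt=\int_G|\zeta_\xi|=:H(\xi).
\end{equation}
For finite $\xi$ this is Weyl's equidistribution theorem, and \eqref{ingham} extends it to $S$.
For real $v\in L^2(G)$ put $\hat v=(\int_Gv\bar\chi_n)_{n\in\Z}$, so that $\langle\xi,\hat v\rangle=\int_Gv\zeta_\xi$.
Thus $H$ is the support function of the weakly compact convex set $\Omega=\{\hat v:|v|\leq1\}$, the limit shape of the reachable sets. Its gauge is
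\begin{equation}\label{rho}
	\rho(z)=\min\{\|v\|_{L^\infty(G)}:\hat v=z\}=\sup_{\xi\neq0}\frac{\langle\xi,z\rangle}{H(\xi)}.
\end{equation}
Bessel's inequality and the choice $v=\zeta_z$ give
\begin{equation}\label{compare}
	C^{-1}\|z\|\leq\rho(z)\leq C\|z\|_+.
\end{equation}

\begin{lemma}\label{lower}
	For any fixed $r$ we have $T_r(Rz)\geq(1-o(1))R\rho(z)$ as $R\to\infty$, uniformly for $z$ in a compact subset of $S_+\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $R_j\to\infty$ and $z^j\to z$ in $S_+$, and suppose that $R_jz^j$ is brought to the ball at time $T_j$.
By \eqref{pair}, $R_j\langle\xi,z^j\rangle\leq\int_0^{T_j}|\zeta_\xi|\,dt+Cr\|\xi\|$.
Now \eqref{mean} and \eqref{rho} give $\liminf T_j/R_j\geq\rho(z)$, and $\rho(z^j)\to\rho(z)$ by \eqref{compare}.
\end{proof}

For a harmonic string $G=\T$. Put $g(\theta,t)=\frac1{2\pi}\sum z_n(t)e^{in\theta}$. Then
\[
	g_t-g_\theta=u\delta,\qquad \rho=2\pi\|g\|_{L^\infty}.
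\]
If $a=1$, then $g=f_x+f_t$, and $\rho$ is the functional of~\cite{OF}.
The functions $g_j=g(\cdot,2\pi j)$ satisfy
\begin{equation}\label{step}
	g_{j+1}(\theta)=g_j(\theta)+u(\theta+2\pi j),\quad 0<\theta<2\pi.
\end{equation}
At the intermediate time $t=\theta+2\pi j$ we have
\begin{equation}\label{between}
	g(\theta'-\theta,t)=g_{j,\theta}(\theta'):=
	\begin{cases}g_{j+1}(\theta'),&0<\theta'<\theta,\\ g_j(\theta'),&\theta<\theta'<2\pi.\end{cases}
\end{equation}
In particular $g(+0,t)=g_j(\theta)$, and any admissible control satisfies
\begin{equation}\label{any}
	|\rho(z(0))-\rho(z(T))|\leq2\pi\lceil T/2\pi\rceil\leq T+2\pi.
\end{equation}

Travelling waves are a classical source of exact solutions in bounded control~\cite{BB,GL}. Here they give the following.
Let $\nu=\nu_T(\theta)$ be the number of integers $j\geq0$ with $\theta+2\pi j<T$, and define two controls on $(0,T)$ by
\[
	u_T^\pm(\theta+2\pi j)=\sat\bigl(\pm(2j+1-\nu)-g_0(\theta)\bigr),\quad 0\leq j<\nu.
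\]

\begin{theorem}\label{exact}
	Let the string be harmonic and $g_0$ bounded.
	The motion can be stopped in time $T$ if and only if $|g_0|\leq\nu_T$ almost everywhere, and the feedback $u=-\sat g(+0,t)$ does so in minimum time.
	The complete stop in time $T$ is possible if and only if, in addition,
	\begin{equation}\label{moment}
		\int_0^Ttu_T^-\,dt\leq\int_\T a(x)f(x,0)\,dx\leq\int_0^Ttu_T^+\,dt.
	\end{equation}
	It is then achieved by a convex combination of $u_T^-$ and $u_T^+$.
\end{theorem}

\begin{proof}
Write $u_j=u(\theta+2\pi j)$. By \eqref{step} and \eqref{between}, $z(T)=0$ means that
\begin{equation}\label{fibre}
	\sum_{0\leq j<\nu}u_j=-g_0(\theta)\quad\mbox{for almost all }\theta.
\end{equation}
This requires $|g_0|\leq\nu$. The feedback gives $|g_{j+1}|=\max(|g_j|-1,0)$, which proves the first assertion.

The function $Q=\int_\T af\,dx$ obeys $\dot Q=z_0$, $\dot z_0=u$.
So under \eqref{fibre} we have $Q(T)=Q(0)-\int_0^Ttu\,dt$.
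Both $u_T^\pm$ satisfy \eqref{fibre}, because $\sum_{j<\nu}\sat(s+2j+1-\nu)=s$ for $|s|\leq\nu$.
Every solution of \eqref{fibre} has
\[
	\sum_{j<l}u_j\geq\max(-l,-g_0-\nu+l),\quad 0<l<\nu.
\]
For $u_T^+$ equality holds, since either its first $l$ values are $-1$ or the remaining ones are $1$.
Summation by parts shows that $u_T^+$ maximizes $\sum ju_j$ for almost every $\theta$, and so it maximizes $\int_0^Ttu\,dt$.
Likewise $u_T^-$ minimizes this integral. Their convex combinations give all intermediate values.
\end{proof}

\section{Control in the generalized dry-friction form}

The \emph{ordinary dry friction} is the law
\begin{equation}\label{dry}
	u\in-\sign y,\qquad y(t)=f_t(0,t).
\end{equation}
The generalized dry friction of~\cite{FO1,OF} is $u=-\sign\zeta_\xi(0)$, where $\xi$ is an outer normal to $\rho(z)\Omega$ at $z$.
A minimizer $v$ in \eqref{rho} equals $\rho(z)\sign\zeta_\xi$, so this law formally reads $u=-v(0)/\|v\|_{L^\infty}$.
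We make it meaningful by replacing $v$ with a trigonometric polynomial.
The polynomial must avoid the frequencies of the neglected modes, which would otherwise be excited by resonance.

\begin{lemma}\label{poly}
	For each $N\geq1$ there is a finite symmetric set $\Sigma\subset\Gamma$, containing $\omega_n$ exactly when $|n|\leq N$, with the following property.
	There is a Lipschitz, positively homogeneous map $z\mapsto v_z$ from $P_NS$ to the real polynomials with frequencies in $\Sigma$, such that
	\[
		\hat v_z=z,\qquad v_{e^{tA}z}=v_z(\cdot+t),\qquad \rho(z)\leq\sigma(z):=\|v_z\|_{L^\infty}\leq(1+3/N)\rho(z).
	\]
\end{lemma}

\begin{proof}
We use the Bochner--Fej\'er kernels $F=|\Lambda|^{-1}\left|\sum_{\lambda\in\Lambda}e^{i\lambda t}\right|^2$, where $\Lambda$ is a cube in the free abelian group generated by $\omega_1,\dots,\omega_j$.
They are nonnegative and have mean one. Their coefficients $\hat F_n$ lie in $[0,1]$, and tend to $1$ for $|n|\leq j$ as the cube grows.
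Choose $F$ with $\sum_{|n|\leq N}(1-\hat F_n)<1/N$.
Let $\Sigma$ be the set of its frequencies, with all $\omega_n$, $|n|>N$, removed. Let $\mathcal P$ be the corresponding space of real polynomials.
If $z\in P_NS$ and $v$ is a minimizer in \eqref{rho}, then
\[
	v'=F*v+\sum_{|n|\leq N}(1-\hat F_n)z_n\chi_n
\]
belongs to $\mathcal P$ and has $\hat v'=z$. Since $|z_n|\leq\rho(z)$, we get $\|v'\|_{L^\infty}\leq(1+1/N)\rho(z)$.

By Dini's theorem there is an even $p$ such that $\|\cdot\|_{L^\infty}\leq(1+1/N)\|\cdot\|_{L^p}$ on $\mathcal P$.
Define $v_z$ as the unique minimizer of $\int_Gv^p$ over $v\in\mathcal P$ with $\hat v=z$.
Comparison with $v'$ bounds $\sigma$, and uniqueness gives homogeneity and the shift property.
The Hessian $h\mapsto p(p-1)\int_Gv^{p-2}h^2$ is positive definite for $v\neq0$, because a product of nonzero polynomials is nonzero.
By the implicit function theorem $v_z$ is smooth in $z\neq0$. Being homogeneous, it is Lipschitz.
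\end{proof}

As in~\cite{FO1}, different laws are used in succession. The \emph{two-stage control of order $N$} is
\begin{equation}\label{first}
	u=-\frac{v_{P_Nz}(0)}{\sigma(P_Nz)}
\end{equation}
until the first moment when $\sigma(P_Nz)\leq r_N$, and the dry friction \eqref{dry} from then on.
The threshold $r_N$ depends only on $a$ and $N$, and is fixed in the proof of Theorem~\ref{all}.
The law \eqref{first} is admissible. It yields a finite-dimensional equation for $P_Nz$ with a locally Lipschitz right-hand side, so the first stage is uniquely defined.

\section{Existence of the motion under dry friction}

We understand the velocity $y$ as the limit, in distributions, of the sums $\sum_{|n|\leq N}m_nz_n(t)$. These are the values at $x=0$ of the partial sums of the eigenfunction expansion of $f_t$.
By \eqref{asym},
\[
	m_ne^{i\omega_nt}-\frac{e^{int}}{2\pi}=e^{int}\left(m_n-\frac1{2\pi}+im_n(\omega_n-n)t+O(n^{-2})\right)
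\]
on bounded intervals, so the sum $\eta(t)$ of these differences converges in $L^2_{\rm loc}$.
For $h$ smooth on $[0,\infty)$ and zero at large $s$, Dirichlet's theorem gives
\[
	\frac1{2\pi}\int_0^\infty\sum_{|n|\leq N}e^{ins}h(s)\,ds\to\frac12h(0)+\sum_{j\geq1}h(2\pi j).
\]
Applying this to $h(s)=\int_0^\infty\phi(t+s)u(t)\,dt$, with a test function $\phi$, we find for any admissible control
\begin{equation}\label{trace}
	y(t)=\zeta_{mz(0)}(t)+\frac12u(t)+\sum_{0<2\pi j<t}u(t-2\pi j)+\int_0^t\eta(t-s)u(s)\,ds.
\end{equation}
For $a=1$ this leads to the functional equation of~\cite{OF}.
Starting from a moment $t_0$ instead of $0$, we obtain
\begin{equation}\label{free}
	|y(t)-\zeta_{mZ(t_0)}(t)|\leq C\quad\mbox{for almost all }t\in[t_0,t_0+\tau].
\end{equation}
For a harmonic string, write $m_n=\frac1{2\pi}+(m_n-\frac1{2\pi})$ and use \eqref{trace} with $a=1$ for the first summand. With \eqref{between} this gives
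\begin{equation}\label{harmtrace}
	y(t)=g_j(\theta)+\frac12u(t)+(k*g_{j,\theta})(\theta),\quad t=\theta+2\pi j,
\end{equation}
where the convolution is taken with respect to $d\theta$.

The next theorem uses the familiar combination of monotonicity and interpolation; compare~\cite{Marx} for saturated feedback.

\begin{theorem}\label{motion}
	For every $z\in S$ the system \eqref{modes}, \eqref{dry} has a unique solution $\Phi_tz$, $t\geq0$.
	The maps $\Phi_t$ form a nonexpansive semigroup in $S$ that fixes zero.
	There is $r_0$, depending only on $a$, such that for $z\in S_+$
	\begin{equation}\label{final}
		\|\Phi_tz\|\leq r_0\quad\mbox{for }t\geq C(1+\|z\|_+).
	\end{equation}
\end{theorem}

\begin{proof}
Write \eqref{trace} as $y=b+u/2$. Then \eqref{dry} is equivalent to $u=-\sat(2b)$.
This Volterra equation is solved by the contraction principle on successive intervals of a length $l<2\pi$ with $2\int_0^l|\eta|<1$.
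The solution is unique and depends continuously on $z$ in $L^2_{\rm loc}$. By \eqref{dual}, $\Phi_t$ is continuous.

Suppose that $w=(i\omega_nz_n+u)$ belongs to $S$ for some real $u$, which is then unique.
Since $\omega_n\re z_n=\im w_n$, the series $y(z)=\sum m_n\re z_n$ converges absolutely, and $\langle mz,w\rangle=uy(z)$.
Define $\mathcal Az=w$ on the set of those $z$ for which also $u\in-\sign y(z)$.
This domain is dense, as it contains all finite states with $y(z)=0$.
The operator $-\mathcal A$ is monotone, because
\[
	\langle m(z-z'),\mathcal Az-\mathcal Az'\rangle=(u-u')(y(z)-y(z'))\leq0.
\]
Let $\beta=(1/(1-i\omega_n))\in S$, so that $y(\beta)=\|\beta\|^2>0$.
For $x\in S_+$ there is $u$ with $u\in-\sign(y(x)+uy(\beta))$. Then
\begin{equation}\label{correct}
	\tilde x=x+u\beta\ \mbox{ lies in the domain},\qquad \mathcal A\tilde x=(i\omega_nx_n)+u\beta.
\end{equation}
Taking $x_n=h_n/(1-i\omega_n)$ solves $\tilde x-\mathcal A\tilde x=h$ for any $h\in S$. So $-\mathcal A$ is maximal monotone.

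By \cite[Theorem 3.1]{Br}, for data in the domain the equation $\dot z=\mathcal Az$ has a Lipschitz solution which stays in the domain.
Moreover, $\|\mathcal Az(t)\|$ does not increase, and the distance between two solutions does not increase.
Along such a solution the partial sums of $y(z(t))$ are uniformly bounded, so $y(z(t))$ is the velocity \eqref{trace} and the solution is $\Phi_tz$.
By density $\Phi_t$ is nonexpansive on $S$.

To prove \eqref{final}, pass from $z$ to $\tilde z$ as in \eqref{correct}. This moves the trajectory by at most $\|\beta\|$.
Choose $D=C(1+\|z\|_+)\geq\|\tilde z\|+\|\mathcal A\tilde z\|$, and put $E_j=\|\Phi_{j\tau}\tilde z\|$ and $I_j=[j\tau,(j+1)\tau]$.
Splitting the series for $y$ at $|n|=D/E_j$ and using the Cauchy--Schwarz inequality, we get $|y|\leq C(E_jD)^{1/2}$ on $I_j$.
By \eqref{ingham} and \eqref{free}, $\int_{I_j}y^2\geq E_j^2/C$ whenever $E_j$ exceeds some constant $r'$. In that case
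\[
	E_j^2-E_{j+1}^2=2\int_{I_j}|y|\,dt\geq C^{-1}E_j^{3/2}D^{-1/2},
\]
and hence $E_j^{1/2}-E_{j+1}^{1/2}\geq(4C)^{-1}D^{-1/2}$.
As $E_0\leq D$, this happens for at most $4CD$ indices. Take $r_0=r'+\|\beta\|$.
\end{proof}

\section{Asymptotic optimality}

From now on $r$ is a fixed sufficiently large radius, depending only on $a$.
We begin with the result that holds for every string.

\begin{theorem}\label{all}
	The two-stage control of order $N$ brings any $z\in S_+$ to the ball of radius $r$, and keeps it there, after a time not exceeding
	\begin{equation}\label{time}
		(1+3/N)\rho(z)+C\|z-P_Nz\|_++C_N\log(2+\|z\|).
	\end{equation}
	The order $N$ can be chosen as a function of the initial energy so that the resulting time $T^*$ satisfies
	\[
		T^*(Rz)\sim T_r(Rz)\sim R\rho(z),\quad R\to\infty,
	\]
	uniformly for $z$ in any compact subset of $S_+\setminus\{0\}$.
\end{theorem}

\begin{proof}
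If the first stage is absent, then $\|P_Nz\|_+\leq C_N$ and \eqref{time} follows from \eqref{final}.
Otherwise put $X=P_NZ$. By Lemma~\ref{poly}, during the first stage
\[
	u(t)=-\frac{v_{X(t)}(t)}{\sigma(X(t))}=-\sum_{\lambda\in\Sigma}c_\lambda(t)e^{i\lambda t},
\]
where $|c_\lambda|\leq1$, and $c_{\omega_n}=X_n/\sigma(X)$ for $|n|\leq N$.
Each $c_\lambda$ is a locally Lipschitz function of $X\neq0$, homogeneous of degree zero, and $\|\dot X\|\leq C_N$. Therefore $|\dot c_\lambda|\leq C_N/\sigma(X)$.
For all $n\in\Z$ define
\[
	h_n=\sum_{\lambda\in\Sigma\setminus\{\omega_n\}}\frac{c_\lambda e^{i(\lambda-\omega_n)t}}{i(\lambda-\omega_n)},\qquad
	d_n=\sum_{\lambda\in\Sigma\setminus\{\omega_n\}}\frac{\dot c_\lambda e^{i(\lambda-\omega_n)t}}{i(\lambda-\omega_n)}.
\]
Here $|\lambda-\omega_n|\geq(1+|n|)/C_N$. From $\dot Z_n=e^{-i\omega_nt}u$ we obtain
\begin{equation}\label{normal}
	\frac d{dt}(Z+h)=-\frac X{\sigma(X)}+d.
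\end{equation}

Consider first the low modes. Put $W=X+P_Nh$ and $s=\sigma(W)$, so that $|s-\sigma(X)|\leq C_N$.
If $r_N$ is large, \eqref{normal} gives $\|\dot W+W/s\|\leq C_N/s$.
Since $\sigma$ is homogeneous and Lipschitz, $\dot s\leq-1+C_N/s$ almost everywhere.
Fix $r_N$ so large that, during the first stage, $1\leq s\leq2\sigma(X)$ and $\dot s\leq-1/2$.
Then the stage ends at a time $t_1\leq2s(0)$, and $s(t)\geq1+(t_1-t)/2$.
Integrating the inequality for $\dot s$, and writing $L=\log(2+\|z\|)$, we get
\begin{equation}\label{t1}
	t_1\leq\sigma(P_Nz)+C_NL,\qquad |\dot c_\lambda(t)|\leq\frac{C_N}{1+t_1-t}.
\end{equation}
Also $\|X(t_1)\|_+\leq C_N$.

For the high modes $|n|>N$, Eq.~\eqref{normal} gives
\[
	Z_n(t_1)=z_n+h_n(0)-h_n(t_1)+\int_0^{t_1}d_n\,dt.
\]
Apply \eqref{dual} to $b=\dot c_\lambda e^{i\lambda t}$ on successive unit intervals and use \eqref{t1}. It follows that $\|\int_0^{t_1}d\,dt\|_+\leq C_NL$. Furthermore,
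\[
	\left|h_n(t)-\frac{u(t)e^{-i\omega_nt}}{i\omega_n}\right|\leq\frac{C_N}{n^2},\quad |n|>N.
\]
The subtracted sequence is bounded in $S$ independently of $N$, and the remainder is bounded by $C_N$ in $S_+$.
Thus $z(t_1)=z'+z''$, where
\[
	\|z'\|_+\leq\|z-P_Nz\|_++C_NL,\qquad\|z''\|\leq C.
\]
By Theorem~\ref{motion}, $\|\Phi_tz(t_1)\|\leq r_0+C\leq r$ for $t\geq C(1+\|z'\|_+)$.
Together with \eqref{t1}, Lemma~\ref{poly} and \eqref{compare}, this proves \eqref{time}.

Finally, take the largest $N\leq\|z\|$ for which the constant $C_N$ in \eqref{time} is at most $\|z\|^{1/2}$, and $N=1$ if there is none.
Then $N\to\infty$ with the energy, and $P_Nz\to z$ uniformly on compact subsets of $S_+$.
So $T^*(Rz)\leq(1+o(1))R\rho(z)$, and Lemma~\ref{lower} completes the proof.
\end{proof}

We now state the main result. For a motion under the ordinary dry friction, put $\rho(t)=\rho(\Phi_tz)$ and $M=\min\{\rho(0),\rho(T)\}$.

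\begin{theorem}\label{main}
	The following conditions are equivalent.
	\begin{enumerate}
		\item[(i)] The string is harmonic and $\kappa\leq1$.
		\item[(ii)] Uniformly over initial states with $\rho(0)<\infty$, as $M,T\to\infty$,
		\[
			(\rho(0)-\rho(T))/T=1+O(1/T+1/M).
		\]
		\item[(iii)] For every finite $z\neq0$, the time in which dry friction brings $Rz$ to the ball of radius $r$ is asymptotic to $T_r(Rz)$ as $R\to\infty$.
	\end{enumerate}
	If {\rm(i)} holds, there is $M_0$, depending only on $a$, such that $M_0\leq\rho(T)<\infty$ implies
	\begin{equation}\label{sharp}
		T-C-C\log^+\frac{\rho(0)}{\rho(T)}\leq\rho(0)-\rho(T)\leq T+2\pi.
	\end{equation}
	For $\kappa<1$ the left-hand side can be replaced by $T-2\pi$.
	If {\rm(i)} fails, there are a finite $z\neq0$ and $\varepsilon>0$ such that, for all large $R$,
	\begin{equation}\label{loss}
		\|\Phi_t(Rz)\|\geq\varepsilon R\quad\mbox{for }0\leq t\leq(1+\varepsilon)R\rho(z).
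	\end{equation}
\end{theorem}

For $a=1$, statement (ii) together with \eqref{any} is the main theorem of~\cite{OF}.
A related question, whether the extinction time of a one-homogeneous gradient flow equals the dual norm of its datum, is studied in~\cite{BBCN}.

The threshold in (i) is visible in an elementary example. Let $a=(1+bx)^{-2}$ on $[0,\pi]$, with $b>-1/\pi$. Then $\omega_n=n$, and for $n\geq1$
\[
	\varphi_n=(1+bx)\cos nx-\frac bn\sin nx,\qquad \int_0^\pi a\varphi_n^2\,dx=\frac1{n^2}\int_0^\pi a\varphi_n'^2\,dx=\frac\pi2.
\]
Since $2\pi m_0=1+\pi b$, we have $k=b/2$ and $\kappa=\pi|b|$.
So dry friction is asymptotically optimal for this string exactly when $a(\pi)\geq1/4$.
For $a=e^{2bx}$ we have $\omega_n^2=n^2+b^2$, $n\geq1$, and optimality fails for every $b\neq0$, however small.

The strings satisfying (i) form an infinite-dimensional family.
Indeed, by the Gelfand--Levitan theorem \cite[Chapter 1]{FY}, the eigenvalues $n^2$, together with any positive norming constants that differ from the homogeneous ones in finitely many places, belong to a Robin problem with a smooth potential.
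The square of its ground state, normalized at zero, serves as $a$.
Hence every real even trigonometric polynomial of $L^1$-norm less than one occurs as $k$.

\section{Asymptotic optimality: proof of the criterion}

It suffices to derive \eqref{sharp} from (i), and \eqref{loss} from its negation.
Indeed, \eqref{sharp} implies (ii), since $\log^+(\rho(0)/\rho(T))\leq(T+2\pi)/M$.
It also shows that $\rho(T)<M_0$ for $T\geq\rho(0)+C\log(2+\rho(0))$, which gives (iii) by \eqref{compare} and Lemma~\ref{lower}.
On the other hand, \eqref{loss} contradicts (iii) by Theorem~\ref{all}.
It contradicts (ii) at $T=(1+\varepsilon)R\rho(z)$, where $M\to\infty$ and $(\rho(0)-\rho(T))/T\leq1/(1+\varepsilon)$.

\subsection{Sufficiency}

Assume (i), and put $c_j=\|g_j\|_{L^\infty}$ along a motion under dry friction.

\begin{lemma}\label{block}
	There is $C_0$, depending only on $a$, such that $c_j\leq c_0-j+C_0$ for $0\leq j\leq c_0/3$.
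	If $(1-\kappa)c_0\geq3$, the term $C_0$ can be omitted.
\end{lemma}

\begin{proof}
Let $J=\lfloor c_0/3\rfloor$, and define a function $\psi$ on $\T$ by first setting
\[
	|\psi(\theta)|=\max_{0\leq j\leq J}\max\{|g_j(\theta)|-c_0+j,0\}\leq2J.
\]
If $|\psi(\theta)|>0$, then $|g_j(\theta)|>c_0-J\geq2J$ for some $j\leq J$.
By \eqref{step}, the numbers $g_0(\theta),\dots,g_J(\theta)$ then have a common sign $s$, and we give $\psi(\theta)$ this sign.
We have
\begin{equation}\label{excess}
	|g_j-\psi|\leq c_0-j,\quad 0\leq j\leq J,
\end{equation}
because $|g_j|-|\psi|\leq c_0-j$ by definition, while $|\psi|-|g_j|\leq2J\leq c_0-j$.

Take $\theta$ with $\psi(\theta)\neq0$, and let $j$ be the first index at which the maximum is attained.
Then $j\geq1$ and $sg_j(\theta)>sg_{j-1}(\theta)-1$.
So at the time $t=\theta+2\pi(j-1)$ we have $su>-1$, and therefore $sy\leq0$ by \eqref{dry}.
By \eqref{harmtrace}, $y=g_j(\theta)-u/2+(k*g_{j-1,\theta})(\theta)$, and by \eqref{excess}, $|g_{j-1,\theta}-\psi|\leq c_0-j+1$. Hence
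\[
	0\geq sy\geq c_0-j+|\psi(\theta)|-\frac12+s(k*\psi)(\theta)-\kappa(c_0-j+1).
\]
Thus, almost everywhere on the set $\psi\neq0$,
\begin{equation}\label{key}
	(\psi+k*\psi)\sign\psi\leq\alpha:=\frac32-\frac23(1-\kappa)c_0\leq\frac32.
\end{equation}
The operator $\psi\mapsto\psi+k*\psi$ has the Fourier multipliers $2\pi m_n\geq\mu>0$.
Multiplying \eqref{key} by $|\psi|$ and integrating, we get $\mu\|\psi\|_{L^2}^2\leq\alpha\|\psi\|_{L^1}$.
If $\alpha\leq0$, then $\psi=0$. In any case $\|\psi\|_{L^2}\leq C$, and \eqref{key} gives $|\psi|\leq\frac32+\|k\|_{L^2}\|\psi\|_{L^2}\leq C_0$.
\end{proof}

The lemma can be applied from any index $j$. Call the following $\lfloor c_j/3\rfloor$ steps a \emph{block}.
Choose $c_*\geq\max(3,C_0)$ such that $c-\lfloor c/3\rfloor+C_0\leq3c/4$ for $c\geq c_*$. If $\kappa<1$, require also $(1-\kappa)c_*\geq3$.

If $c_j\leq c_*+1$, then $c_i\leq c_*+1+C_0$ for all $i\geq j$.
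Indeed, from a value below $c_*$ one step leads to a value at most $c_*+1$.
From a value in $[c_*,c_*+1]$ one block does the same, and $c_*+1+C_0$ is not exceeded on the way.

Put $M_0=2\pi(c_*+C_0+3)$ and $n=\lfloor T/2\pi\rfloor$, and let $\rho(T)\geq M_0$.
Since $|\rho(T)-2\pi c_n|\leq2\pi$, we have $c_n\geq c_*+C_0+2$, and so $c_j>c_*$ for all $j\leq n$.
Divide the first $n$ steps into $L$ consecutive blocks and an incomplete one. Lemma~\ref{block} gives
\[
	c_n\leq c_0-n+(L+1)C_0,\qquad c_n\leq(3/4)^Lc_0+C_0.
\]
As $C_0\leq c_n/2$, the second inequality yields $L\leq C+C\log^+(c_0/c_n)$.
The first one then gives the lower bound in \eqref{sharp}, and the upper bound is \eqref{any}.
If $\kappa<1$, then $c_{j+1}\leq c_j-1$ for all $j\leq n$, and \eqref{between} gives $\rho(T)\leq\rho(0)-2\pi n\leq\rho(0)-T+2\pi$.

\subsection{Necessity}

Suppose that \eqref{loss} holds for no finite $z\neq0$ and no $\varepsilon>0$. We shall derive (i).
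Define an operator on $L^2(G)$ by $Kv=\sum m_n\hat v_n\chi_n$.

\begin{lemma}\label{signs}
	Under this assumption, if $\xi\in S$ and $v\in\sign\zeta_\xi$ almost everywhere on $G$, then
	\begin{equation}\label{cond}
		\zeta_\xi\cdot Kv\geq0\quad\mbox{almost everywhere on }G.
	\end{equation}
\end{lemma}

\begin{proof}
The norm does not increase under $\Phi_t$. So the assumption implies that the function
\[
	z\mapsto\liminf_{R\to\infty}R^{-1}\|\Phi_R(Rz)\|
\]
vanishes at all finite $z$ with $\rho(z)<1$.
Convolution with the Bochner--Fej\'er kernels shows that these states are dense in $\Omega$.
By Theorem~\ref{motion} the function is Lipschitz, so it vanishes on $\Omega$.

Take $z=\hat v$, for which $\langle\xi,z\rangle=H(\xi)$, and a sequence $R\to\infty$ with $\|\Phi_R(Rz)\|=o(R)$.
For the motion from $Rz$, Eqs.~\eqref{pair} and \eqref{mean} give
\begin{equation}\label{e1}
	\int_0^R(|\zeta_\xi|+u\zeta_\xi)\,dt=o(R),
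\end{equation}
and the integrand is nonnegative.
Put $Y=\zeta_{mz}$. By \eqref{dual}, $\|Z(t)-Rz\|\leq C(1+t)$.
Then \eqref{ingham} and \eqref{free} give $\int_j^{j+1}|y-RY|\,dt\leq C(1+j)$.
Since $|y|+uy=0$, for fixed $0<\epsilon<1$ we obtain
\begin{equation}\label{e2}
	\int_0^{\epsilon R}(|Y|+uY)\,dt\leq2\int_0^{\epsilon R}|Y-y/R|\,dt\leq C\epsilon^2R+o(R).
\end{equation}
The sum of the integrands on the left of \eqref{e1} and \eqref{e2} is at least $|\zeta_\xi|+|Y|-|\zeta_\xi+Y|$.
Averaging over $[0,\epsilon R]$, we find
\[
	H(\xi)+H(mz)-H(\xi+mz)\leq C\epsilon.
\]
Let $\epsilon\to0$. Then $\zeta_\xi$ and $\zeta_{mz}=Kv$ give equality in the triangle inequality in $L^1(G)$, which is \eqref{cond}.
\end{proof}

We test \eqref{cond} on three kinds of functions.

\smallskip\noindent
\emph{Step 1: $\omega_n=n$ for large $|n|$.}
Fix $n\geq1$, and let $J_n$ be the set of $j\in\Z$ for which $j\omega_n$ is an eigenfrequency.
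For small $\epsilon>0$ take $\zeta_\xi=\re\chi_n-\cos\epsilon$ and $v=2\cdot1_E-1$, where $E=\{\zeta_\xi>0\}$.
The values of $\chi_n$ are uniformly distributed on the circle. Thus $E$ has measure $\epsilon/\pi$, and $1_E=\sum_j\frac{\sin j\epsilon}{\pi j}\chi_n^j$.
As $K1=m_0$, condition \eqref{cond} gives $K1_E\geq m_0/2$ on $E$. Integration over $E$ yields
\[
	\frac{m_0\epsilon}{2\pi}\leq\frac{\sup_lm_l}{\pi^2}\sum_{j\in J_n}\min(\epsilon^2,j^{-2})
	=\frac{\sup_lm_l}{\pi^2}\int_{1/\epsilon}^\infty\frac{2\,\#(J_n\cap[-L,L])}{L^3}\,dL.
\]
If $J_n$ has upper density $d$, the last integral is at most $(4d+o(1))\epsilon$ as $\epsilon\to0$.
Therefore $d\geq d_0:=\pi m_0/(8\sup_lm_l)$, a bound independent of $n$.

By \eqref{asym}, the distance from $j\omega_n$ to $\Z$ tends to zero along $J_n$.
For irrational $\omega_n$, equidistribution would give $d=0$.
So $\omega_n$ is rational, say with denominator $q$. All but finitely many elements of $J_n$ are divisible by $q$, whence $q\leq1/d_0$.
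The denominators being bounded, \eqref{asym} gives $\omega_n=n$ for large $|n|$.

\smallskip\noindent
\emph{Step 2: the string is harmonic.}
Suppose it is not. By Step~1 and counting, some eigenfrequency $\lambda>0$ is not an integer, and some integer $l>0$ is not an eigenfrequency. Only finitely many integers are missing.
We have $G=\R/2\pi q\Z$ for some integer $q$.
Let $\Pi v(t)=q^{-1}\sum_{j=0}^{q-1}v(t+2\pi j)$ be the projection onto integer frequencies.
By \eqref{asym}, the operator $B=K-\Pi/2\pi$ has square-summable multipliers, so it is bounded from $L^2(G)$ to $C(G)$.

Choose $c<1$ larger than all the numbers $\cos2\pi\lambda j$ different from $1$.
Let $w$ be any $2\pi$-periodic measurable function with values $\pm1$.
For small $\epsilon$, define a $2\pi$-periodic function $h$ to be $-c$ on $(-\epsilon,\epsilon)$ and $2w$ on $(2\epsilon,2\pi-\epsilon)$.
On $(\epsilon,2\epsilon)$ choose it real and bounded, so that the Fourier coefficients of $h$ at the missing integers vanish.
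This is possible because exponentials are linearly independent on any interval.

Then $\cos\lambda t+h(t)$ is of the form $\zeta_\xi$. Its sign $v$ coincides with $w$ outside a set of measure $O(\epsilon)$.
On the interval $|t-2\pi j|<\epsilon$ we have $v=1$ if $\cos2\pi\lambda j=1$, and $v=-1$ otherwise.
On all these intervals $\Pi v$ therefore equals a number $v_*$, independent of $w$ and $\epsilon$.
Condition \eqref{cond} for $j=0$ and $j=1$, with the continuity of $Bv$, gives
\[
	Bv(0)\geq-\frac{v_*}{2\pi}\geq Bv(2\pi).
\]
As $\epsilon\to0$, $Bv$ tends uniformly to the $2\pi$-periodic function $Bw$. Hence $Bw(0)=-v_*/2\pi$.
The same is true for $-w$, so $Bw(0)=0$.
By linearity and density, $Bw(0)=0$ for all $2\pi$-periodic $w\in L^2$.
But for $w=\cos lt$ we have $Kw=0$ and $Bw(0)=-1/2\pi$, a contradiction.

\smallskip\noindent
\emph{Step 3: $\kappa\leq1$.}
Now $G=\T$, every real function in $L^2$ is of the form $\zeta_\xi$, and $2\pi Kv=v+k*v$.
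Let $\zeta_\xi$ be the indicator of $(-\epsilon,\epsilon)$, and take $v=1$ on this interval and $v\in-\sign k$ elsewhere.
Since $k*v$ is continuous, \eqref{cond} gives $1+(k*v)(0)\geq0$.
As $\epsilon\to0$, $(k*v)(0)\to-\kappa$.
Thus $\kappa\leq1$, and Theorem~\ref{main} is proved.

\end{document}
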